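# AN INCREMENTAL GRADIENT METHOD WITH NESTED MOMENTUM TERMS AND THE MEMORY NEEDED FOR ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many vectors a cyclic incremental gradient method must store if its stepsize and momentum coefficients are never changed. The objective is a sum of $m$ smooth strongly convex functions with condition number $\kappa$, and no growth condition is imposed on their gradients. We show that $O(\sqrt{\log\kappa}+\log(1/\epsilon))$ vectors, independently of $m$, suffice for convergence at Nesterov's rate per pass to within a normalized distance $\epsilon\le 1/2$ of the minimizer. Conversely, every linear method with constant coefficients needs this many, up to a factor $\sqrt{\log\log\kappa}$ in the first term, unless its memory is already proportional to $m$. For fixed $k$ and large $m$ and $\kappa$, the best rate attainable with $k$ vectors is $\kappa^{-1/2-\Theta(1/k^2)}$. A momentum term formed from the most recent gradients must instead keep nearly all $m$ of them.

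**Key words.** incremental gradient method, momentum, constant stepsize, acceleration, memory, lower bounds

**AMS subject classifications.** 90C25, 90C30, 93D09

## 1. Introduction.

Let $m\ge2$, and consider the minimization over $\Re^n$ of

$$f(x)=\sum_{j=0}^{m-1}f_j(x),\tag{1}$$

where each $f_j$ is differentiable. We extend the index by $f_{j+m}=f_j$, write $g_j=\nabla f_j(x_j)$, and call $m$ consecutive steps a pass. Tseng [16] studied the incremental gradient method with momentum term,

$$d_j:=g_j+\zeta d_{j-1},\qquad x_{j+1}:=x_j-\alpha d_j,\tag{2}$$

with a rule that cuts $\alpha$ by a fixed factor when progress is insufficient. His aim was to keep $\alpha$ away from zero, in which case it is eventually constant. His result in this direction assumes a growth condition that forces every $\nabla f_j$ to vanish at the solution. He also considered directions formed from the $K$ latest gradients, and found experimentally that a momentum term with longer memory performed better.

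These observations suggest a question. Can a richer momentum term take the place of the growth condition, and how much memory must it have? To treat all momentum terms at once, we consider the *methods with memory $k$*,

$$x_j:=-\sum_{l=1}^{k}\big(D_lx_{j-l}+N_lg_{j-l}\big),\qquad j=0,1,\ldots,\tag{3}$$

where $D_l,N_l$ are real constants that may depend on $m$ and on the curvature bounds. By the Cayley–Hamilton theorem, any linear recursion on $k$ stored vectors with constant scalar coefficients reduces to (3). Conversely, (3) can be run with $k$ stored vectors. With a fixed stepsize, (2) has memory 2 and the $K$-gradient method has memory $K$.

The two ends of this family are well studied. Without momentum, a constant stepsize leaves an error that shrinks only with the stepsize [11], [15]. The incremental aggregated gradient method [4] has memory $m$ and converges linearly to the solution [6], and a variant in [12] has rate of order $1/\kappa$ per pass. For one momentum term, Qiu, Ma, and Milzarek [13] give complexity bounds for all $\zeta\in[0,1)$. Shaw and Whalley [14] show that one momentum term can raise the order of the limiting error under random and symmetrized orderings. In time-varying optimization, the internal model principle describes what exact tracking of a moving minimizer requires [2], and such tracking limits the rate [18]. We know of no earlier determination of the memory that (3) needs for a prescribed rate and a prescribed nonzero error.

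In this paper we determine that memory almost exactly (see Proposition 4.4). Take the rate to be a small constant times $\kappa^{-1/2}$ per pass, which is the best order available to deterministic methods in high dimension [19]. The least memory $k^*$ that gives error $\epsilon\le1/2$ then satisfies

$$c\min\Big\{m,\ \log\frac1\epsilon+\sqrt{\frac{\log\kappa}{\log\log2\kappa}}\Big\}\le k^*\le C\min\Big\{m,\ \log\frac1\epsilon+\sqrt{\log\kappa}\Big\}.\tag{4}$$

Thus the table of $m$ gradients can be replaced by a logarithmic number of momentum terms. On the other hand, no bounded number of them suffices for all $m$ and $\kappa$, even at $\epsilon=1/2$. This contrasts with the case of a single function, where Nesterov's method uses two vectors.

Constant coefficients are essential in (4). A method that changes its coefficients within a pass can hold $x$ fixed, accumulate $\nabla f(x)$, and imitate a full gradient method. Our subject is what can be done by momentum alone.

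Several tools are borrowed. The convergence proof uses the multipliers of Zames and Falb [20] in the weighted form of Lessard, Recht, and Packard [9], with lags that are multiples of the period (cf. [1]). Sums of momentum terms with geometrically spaced damping appear in [10]. The lower bounds use the conformal map of the gain margin approach [17], Bode's gain–phase formula [3], and the polygonal functions of Goujaud, Taylor, and Dieuleveut [5].

Our notation is as follows. The letters $c,C$ denote positive absolute constants, $i=\sqrt{-1}$, and $\Omega$ is the set of $m$th roots of unity other than 1. We identify $\mathbb C$ with $\Re^2$ and use principal values of arguments and powers. A function analytic at $z=0$ acts on sequences by convolution with its Taylor coefficients. In particular, a polynomial acts on the two-sided sequence $\{z^{-j}\}$ as multiplication by its value at $z$.

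## 2. Method description.

We work throughout under the following assumption, with $\mu$ and $L$ fixed.

*Assumption A.* Each $f_j$ is strongly convex with modulus $\mu>0$ and has an $L$-Lipschitz gradient, and $\kappa:=L/\mu\ge2$.

Let $x^*$ minimize $f$, and let $\sigma^2:=\frac1m\sum_{j=0}^{m-1}\|\nabla f_j(x^*)\|^2$. The growth condition of [16] holds exactly when $\sigma=0$.

We say that (3) has *rate* $r>0$ and *error* $\epsilon\ge0$ if the following holds. For every $n$, every problem satisfying Assumption A, and all starting data $(x_j,g_j)_{-k\le j<0}$, there is an $M<\infty$ with

$$\Big(\frac1m\sum_{j=tm}^{tm+m-1}\|x_j-x^*\|^2\Big)^{1/2}\le Me^{-rt}+\frac{\epsilon\,\sigma}{\sqrt{\mu L}},\qquad t=0,1,\ldots.\tag{5}$$

We allow arbitrary starting data because the memory need not be empty when an adaptive rule makes its last change.

To (3) we attach the polynomials $D(z):=1+\sum_lD_lz^l$, $N(z):=\sum_lN_lz^l$, and $P_\lambda:=D+\lambda N$. With $\bar\lambda:=(L+\mu)/2$ and $\chi:=(\kappa-1)/(\kappa+1)$, let

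$$G:=\frac N{P_\mu},\qquad Q:=\frac{P_L}{P_\mu}=1+(L-\mu)G,\qquad T:=\frac{\bar\lambda N}{P_{\bar\lambda}},\qquad \tau:=\max_{\omega\in\Omega}|T(\omega)|.\tag{6}$$

Note that $\chi T=(Q-1)/(Q+1)$.

**Incremental gradient method (with nested momentum terms).** Choose $\delta\in(0,1]$ and integers $1\le p\le m-1$ and $q\ge1$. Let

$$b:=\frac{\delta}{16m},\qquad w:=\frac b{100},\qquad \zeta:=1-4pb,\qquad \Gamma:=\kappa^{1/(2q)}.$$

*Step 0.* If $p\le m-2$, let $\epsilon_p:=\delta^{p+1}$ and

$$F(z):=\Big(\frac{1-\zeta}{1-\zeta z}\Big)^p\prod_{1\le|l|\le p/2}\frac{1-e^{2\pi il/m}z}{1-e^{2\pi il/m}}.\tag{7}$$

If $p=m-1$, let $\epsilon_p:=0$ and $F(z):=B(z):=(1+z+\cdots+z^{m-1})/m$. Let

$$A(z):=\sum_{l=0}^{q-1}\frac{w_l}{1+a_l-z},\qquad a_l:=a\Gamma^l,\qquad w_0:=w,\quad w_l:=\frac wq\ \ (l\ge1),\tag{8}$$

where $a>0$ is determined by $A(1)+A(1)^2=\kappa$.

*Step 1.* Run (3) with the polynomials for which

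$$LG=A(1+A)H,\qquad H(z):=zF(z).\tag{9}$$

That is, write $G=N/P_\mu$ in lowest terms with $P_\mu(0)=1$, and let $D:=P_\mu-\mu N$.

The method has memory $p+2q$, and $D(1)=0$ because $\mu G(1)=1$. The factor $F$ consists of $p$ nested momentum terms, combined so as to suppress signals of period $m$. The factor $A(1+A)$ provides the acceleration. Explicit updates are given in section 6. The only condition we need on the parameters is

$$\epsilon_p\,q\,\Gamma\le1.\tag{10}$$

## 3. Global convergence analysis.

In this section we prove that the method converges linearly to a periodic sequence close to $x^*$ (see Proposition 3.4). The first lemma locates that sequence for any method (3).

LEMMA 3.1. *Suppose that $D(1)=0$, that $P_{\bar\lambda}$ has no zero in $\Omega\cup\{1\}$, and that $\tau<1$. Then (3) has an $m$-periodic solution $\{\bar x_j\}$ whose root mean square distance from $x^*$ is at most $\tau(1-\tau^2)^{-1/2}\sigma/\sqrt{\mu L}$.*

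*Proof.* Since $D(1)=0$, we may translate so that $x^*=0$. Write $\nabla f_j(x)=\nabla f_j(0)+\bar\lambda x+h_j(x)$. Then $h_j(0)=0$, and $h_j$ is Lipschitz continuous with constant $(L-\mu)/2=\chi\bar\lambda$.

Give the $m$-periodic sequences the root mean square norm. On them (3) reads $\bar\lambda x=-T(g^*+h(x))$, where $g^*=\{\nabla f_j(0)\}$ has mean zero and norm $\sigma$. The Fourier multiplier $T$ is the identity on constants and has norm $\tau$ on sequences of mean zero. Since $\chi<1$, the contraction principle gives a solution $\bar x$.

Let $E$ be the norm of $\bar x$, and let $v$ be the norm of the mean-zero part of $h(\bar x)$. By orthogonality,

$$\bar\lambda^2E^2\le(\chi^2\bar\lambda^2E^2-v^2)+\tau^2(\sigma+v)^2\le\chi^2\bar\lambda^2E^2+\frac{\tau^2\sigma^2}{1-\tau^2},$$

where the second inequality follows by maximizing over $v$. Finally, $(1-\chi^2)\bar\lambda^2=\mu L$. □

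The next lemma shows that $H$ is exponentially small in $p$ on $\Omega$, while its other bounds do not depend on $p$.

LEMMA 3.2. *We have $\delta|H(\omega)|\le\epsilon_p$ for $\omega\in\Omega$. Moreover, for $|z|\le1+b$ and $|\omega|=1$,*

$$|H(z)|\le3,\qquad |H(z)-H(\omega)|\le4|z-\omega|/b.\tag{11}$$

*Proof.* We prove the first assertion, that $|H|\le1$ on the unit circle, and that $|H|\le3$ for $|z|\le1+b$. The remaining bound then follows from the maximum principle applied to $(H(z)-H(\omega))/(z-\omega)$. All three facts are clear for $F=B$, so let $p\le m-2$.

For $z=e^{i\theta}$, put $y=|\sin(\theta/2)|$, $\xi=my/p$, $J=\lfloor p/2\rfloor$, and $s_l=\sin(\pi l/m)\ge2\min\{l,m-l\}/m$. The product in (7) has modulus $Y=\prod_{l=1}^J|1-y^2/s_l^2|$. Likewise,

$$1\ge|B(z)|^2=Y^2\prod_{l=J+1}^{m-J-1}|1-y^2/s_l^2|.$$

Over this last range of $l$, we have $s_l\ge p/m$ and $\sum s_l^{-2}\le\frac{m^2}2\sum_{l>J}l^{-2}\le m^2/(2J+1)\le m^2/p$.

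If $\xi^2\le1/2$, the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$ gives $Y^2\le e^{2p\xi^2}\le(1+4\xi^2)^p$. If $\xi^2\ge1/2$, the $l$th factor of $Y$ is at most $2\xi^2(p/2l)^2$, so

$$Y\le(2\xi^2)^J\big((p/2)^J/J!\big)^2\le(2\xi^2)^{p/2}e^p\le(4\xi)^p.$$

Since $\zeta\ge3/4$, the first factor in (7) has modulus at most $(1+16\xi^2/\delta^2)^{-p/2}$. Hence $|F|\le1$ in the first case and $|F|\le\delta^p$ in the second. Each $\omega\in\Omega$ either is a zero of $F$ or has $\xi\ge1$. This proves the first two facts.

The function $F(z)\big((1-\zeta z)/(z-\zeta)\big)^p$ is analytic for $|z|\ge1$, including at infinity, so it is bounded there by 1. Thus, for $1\le|z|\le1+b$,

$$|F(z)|\le\Big(\frac{1-\zeta+b}{1-\zeta-b}\Big)^p=\Big(\frac{4p+1}{4p-1}\Big)^p\le e^{2/3}<2,$$

which gives the third. □

From Lemma 3.2 we obtain the inequality on which convergence rests. Let

$$R:=\sqrt{1+a},\qquad V(z):=1+2\sum_{\omega^m=1}A(\omega z).$$

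LEMMA 3.3. *If (10) holds, then $\operatorname{Re}\big((1+LG)/V\big)\ge\nu:=1/(200\kappa)$ on the circle $|z|=R$.*

*Proof.* Since $w/a\le A(1)\le2w/a$ and $\kappa/2\le A(1)^2\le\kappa$, we have

$$w\le a\sqrt\kappa\le3w.\tag{12}$$

Thus $R<1+b$, $a_l\le3w$, and $a_{q-1}\ge w/\Gamma$. Also, $mw=\delta/1600$.

For $|z|\le R$, put $s_l=1+a_l-z$. Since $R\le1+a/2$, we have $\operatorname{Re}s_l\ge a_l/2$ and $|s_l|\ge|s_0|\ge|1-z|$. Hence

$$\operatorname{Re}A>0,\qquad |A|\le\frac{2w}{|s_0|}\le\min\Big\{\frac{2w}{|1-z|},\,4\sqrt\kappa\Big\}.\tag{13}$$

We claim also that

$$|1+2A|\le32q\Gamma\,\operatorname{Re}(1+2A).\tag{14}$$

If $|s_0|>a_{q-1}$, this follows from $|A|\le2\Gamma$. Otherwise, take the least $l$ with $a_l\ge|s_0|$. Then $a_l\le2\Gamma|s_0|$ and $|s_l|\le2a_l$. The $l$th term of (8) gives $\operatorname{Re}A\ge w/(8qa_l)\ge|A|/(32q\Gamma)$, proving (14).

Next, suppose that $1/2\le|v|^m<1$ and that $\theta=\arg v$ satisfies $|\theta|\le\pi/m$. Then

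$$\Big|\sum_{\omega\in\Omega}\frac1{1-\omega v}\Big|=\Big|\frac m{1-v^m}-\frac1{1-v}\Big|=\frac{\big|\sum_{l=1}^{m-1}(1+\cdots+v^{l-1})\big|}{\big|\sum_{l=0}^{m-1}v^l\big|}\le2m,$$

because the denominator is at least $\frac12\sum_{l=0}^{m-1}\cos\big((l-\frac{m-1}2)\theta\big)\ge m/\pi$.

Now fix $z$ with $|z|=R$. Let $\omega$ be a nearest $m$th root of unity, and put $U:=1/(1+2A(z/\omega))$, so that $|U|\le1$. The last bound, with $v=z/(\omega(1+a_l))$, yields $|V(z)-1/U|\le8mw$. Therefore

$$|1/V(z)|\le2|U|,\qquad |1/V(z)-U|\le16mw|U|^2.\tag{15}$$

First, consider the case $\omega=1$. By (9),

$$U(1+LG)=\tfrac14+\tfrac12A+\tfrac34U+UA(1+A)(H-1).$$

We have $|U(1+A)|\le1$ and $|UA|\le1/2$. By (11) and (13), the last term has modulus at most $8w/b=.08$. Also $|U|^2|1+LG|\le5/2$, so by (15), replacing $U$ by $1/V$ on the left costs at most $40mw\le.025$. The real part in question therefore exceeds $.14$.

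Second, consider the case $\omega\ne1$. Then $|1-z|\ge2/m$, so $|A(z)|\le mw$ and $|LG(z)|\le2mw|H(z)|$. By (13) at $z/\omega$, we have $\min\{1,|z-\omega|/w\}\le5|U|$. Hence (11) gives $|H(z)|\le|H(\omega)|+15|U|$. Using (15) and Lemma 3.2,

$$\Big|\frac{1+LG}V-U\Big|\le76mw|U|^2+4mw|H(\omega)||U|\le.05|U|^2+\frac{\epsilon_p|U|}{400}.$$

By (13), (14), and (10), $\operatorname{Re}U\ge\max\{|U|^2,\epsilon_p|U|/32\}$. The right-hand side above is thus at most $.13\operatorname{Re}U$. Since $|U|\ge1/(9\sqrt\kappa)$ by (13), the real part in question is at least $|U|^2/2\ge\nu$. □

We can now prove the main convergence result.

PROPOSITION 3.4. *If (10) holds, the method of section 2 has memory $p+2q$, rate $\delta/(4000\sqrt\kappa)$, and error $\epsilon_p$.*

*Proof.* By (13) and Lemma 3.2, $|LG|\le\epsilon_p/800$ on $\Omega$. Since $P_{\bar\lambda}=P_\mu(1+(\bar\lambda-\mu)G)$, Lemma 3.1 applies with $\tau\le\epsilon_p/799$. It gives a periodic solution $\{\bar x_j\}$, with gradients $\bar g_j$, within root mean square distance $\epsilon_p\sigma/\sqrt{\mu L}$ of $x^*$. By (12), $m\log R\ge.4ma\ge\delta/(4000\sqrt\kappa)$. It therefore suffices to show that $y_j:=x_j-\bar x_j$ is $O(R^{-j})$.

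The functions

$$\psi_j(y):=f_j(\bar x_j+y)-f_j(\bar x_j)-\langle\bar g_j,y\rangle-\tfrac\mu2\|y\|^2$$

are convex, have $L$-Lipschitz gradients, attain the minimum value 0 at 0, and satisfy $\psi_{j+m}=\psi_j$. For $j\ge0$, let

$$u_j:=\nabla\psi_j(y_j),\qquad v_j:=y_j-u_j/L,\qquad \pi_j:=\psi_j(y_j)-\|u_j\|^2/(2L),$$

and let these three quantities be zero for $j<0$. Subtracting the two copies of (3) gives $y=-Gu+e$, where the generating function of $e$ is a polynomial divided by $P_\mu$. The zeros of $P_\mu$ lie outside $|z|\le R$, so $\|e\|_R^2:=\sum_{j\ge0}R^{2j}\|e_j\|^2$ is finite.

The standard inequality

$$\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+\|\nabla\psi(y')-\nabla\psi(y)\|^2/(2L)$$

gives $0\le\pi_j\le\langle u_j,v_j\rangle$ and, for integers $h\ge1$, $\langle u_j,v_j-v_{j-hm}\rangle\ge\pi_j-\pi_{j-hm}$. Taking a convex combination,

$$\langle u_j,v_j-R^{-2hm}v_{j-hm}\rangle\ge\pi_j-R^{-2hm}\pi_{j-hm}.$$

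Multiply by $R^{2j}$ and sum over $0\le j\le J$. With $\langle u,v\rangle_J:=\sum_{j=0}^JR^{2j}\langle u_j,v_j\rangle$ and $Z:=(z/R^2)^m$, the result is

$$\langle u,(1-Z^h)v\rangle_J\ge0.\tag{16}$$

We use Kaluza's theorem [8]: if a power series has positive log-convex coefficients, then every coefficient of its reciprocal except the constant term is nonpositive. By (8),

$$V=1+\sum_{l=0}^{q-1}\frac{2mw_l}{1+a_l}\cdot\frac1{1-\beta_lZ},\qquad \beta_l=\Big(\frac{1+a}{1+a_l}\Big)^m\le1.$$

Its coefficients in $Z$ are log-convex by the Cauchy–Schwarz inequality. Moreover, $\operatorname{Re}V\ge1$ for $|Z|<1$, and $V\to\infty$ as $Z\uparrow1$. Hence $1/V=\sum_{h\ge1}\gamma_h(1-Z^h)$ with summable $\gamma_h\ge0$, and (16) gives $\langle u,V^{-1}v\rangle_J\ge0$.

Since $Lv=-(1+LG)u+Le$, we obtain

$$\nu\langle u,u\rangle_J\le\langle u,V^{-1}(1+LG)u\rangle_J\le L\langle u,V^{-1}e\rangle_J\le L\langle u,u\rangle_J^{1/2}\|e\|_R.$$

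For the first inequality, set $u_j=0$ for $j>J$, which changes neither side, and use Parseval's identity on $|z|=R$ with Lemma 3.3. The last inequality uses $|V|\ge1$. Letting $J\to\infty$ gives $\|u\|_R\le L\|e\|_R/\nu$. Since $|LG|\le60\kappa$ on $|z|=R$ by (11) and (13),

$$R^j\|y_j\|\le\|y\|_R\le C\kappa^2\|e\|_R.\qquad\square\tag{17}$$

## 4. Convergence rate and memory analysis.

In this section we show that no method (3) does much better (see Proposition 4.4). We write $\vartheta:=\min\{1,\sqrt\kappa\,r\}$. The first lemma collects the restrictions imposed by four families of test problems.

LEMMA 4.1. *If (3) has rate $r$ and error $\epsilon$, then the following hold.*

(a) *$D(1)=0$, and $P_\lambda$ has no zero in the disc $|z|<e^{r/m}$ for any $\lambda\in[\mu,L]$. On this disc, $Q$ is analytic and omits $(-\infty,0]$, and $Q(1)=\kappa$.*

(b) *$\tau\le\epsilon$.*

(c) *$|\arg Q(\omega z)-\arg Q(z)|<\pi$ for $|z|=1$ and $\omega\in\Omega$.*

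(d) *$|\arg Q(z)|<\pi-\pi/h$ if $z^m=e^{-2\pi i/h}$ for an integer $h\ge3$.*

*Proof.* (a) For $f_j(x)=\frac\mu2(x-1)^2$, (5) gives $x_j\to1$ and $g_j\to0$, so $D(1)=0$. If $P_\lambda(z)=0$, then $x_j=z^{-j}$ solves (3) for $f_j(x)=\frac\lambda2|x|^2$ on $\mathbb C$, and (5) forces $|z|\ge e^{r/m}$. The rest follows because $P_\lambda$ ranges over the convex combinations of $P_\mu$ and $P_L$.

(b) Fix $\omega\in\Omega$. Choose $\gamma\in\mathbb C$ with $|\gamma|=1$ so that $\xi_0:=\gamma T(\omega)/\bar\lambda$ is real, and let $\beta:=(L-\mu)/(2\sqrt{\mu L})$. On $\mathbb C\times\Re$, define

$$f_j(\xi,\eta):=\frac{\bar\lambda}2|\xi|^2+\frac{\mu L}{2\bar\lambda}\big(\eta-\beta\operatorname{Re}(\omega^j\xi)\big)^2-\operatorname{Re}(\bar\gamma\omega^j\xi).$$

Since $1+\beta^2=\bar\lambda^2/(\mu L)$, the Hessian has eigenvalues $\mu,\bar\lambda,L$. Also $x^*=0$ and $\sigma=1$. The sequence $x_j=(\omega^{-j}\xi_0,\beta\xi_0)$ has gradients $g_j=(\omega^{-j}(\bar\lambda\xi_0-\gamma),0)$ and solves (3). Each of its terms has norm $|T(\omega)|/\sqrt{\mu L}$, so $|T(\omega)|\le\epsilon$.

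(c) The difference of the two arguments is continuous on the unit circle and has mean zero. If (c) fails, it therefore equals $\pm\pi$ at some $z$. Then $tQ(z)+(1-t)Q(\omega z)=0$ for some $t\in(0,1)$. On $\mathbb C^2$, let

$$v_j:=(\sqrt t,\ \sqrt{1-t}\,\omega^{-j}),\qquad f_j(x):=\tfrac\mu2\|x\|^2+\tfrac{L-\mu}2|v_j^*x|^2,$$

$$x_j:=-z^{-j}\big(\sqrt t\,G(z),\ \sqrt{1-t}\,\omega^{-j}G(\omega z)\big).$$

By (6), $(L-\mu)v_j^*x_j=z^{-j}$, so $g_j=\mu x_j+z^{-j}v_j$. Hence $\{x_j\}$ solves (3). Its terms have constant nonzero norm although $x^*=0$ and $\sigma=0$, contradicting (5).

(d) Suppose that $|\arg(-Q(z))|\le\pi/h$. Put $y_j:=-Q(z)z^{-j}/(L-\mu)$. The points $y_j,y_{j+m},y_{j+2m},\ldots$ are the vertices of a regular $h$-gon $X_j\subset\mathbb C$ centered at 0, and $z^{-j}$ lies in its normal cone at $y_j$. Thus $y_j$ is the projection onto $X_j$ of

$$x_j:=y_j+z^{-j}/(L-\mu)=-G(z)z^{-j}.$$

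For $f_j(x):=\frac\mu2|x|^2+\frac{L-\mu}2\operatorname{dist}(x,X_j)^2$, we get $g_j=\mu x_j+z^{-j}$. So $\{x_j\}$ solves (3), and we reach the same contradiction. □

Lemma 3.1 and part (b) show that $\tau$ governs the limiting error. We next bound $\tau$ from below.

PROPOSITION 4.2. *A method with memory $k\le m-1$, rate $r$, and error $\epsilon$ satisfies $\epsilon\ge(\vartheta/4000)^k$.*

*Proof.* By Lemma 4.1(a), $\varphi:=(\sqrt Q-1)/(\sqrt Q+1)$ is analytic with $|\varphi|<1$ for $|z|<e^{r/m}$. Since $\chi T=2\varphi/(1+\varphi^2)$, we have $|T|\ge|\varphi|$. Since $\kappa\ge2$, we have $\varphi(1)\ge\max\{1/6,e^{-3/\sqrt\kappa}\}$. Let $h:=k\vartheta/(3m)$. Hadamard's three circles theorem gives a point $z_0$ with $|z_0|=e^{-h}$ and

$$|T(z_0)|\ge\varphi(1)^{1+hm/r}\ge e^{-k}/6.\tag{18}$$

Let $\omega_1,\ldots,\omega_k$ be the points of $\Omega$ nearest to $z_0$. Then $|z_0-\omega_l|\le h+(k+1)\pi/m\le7k/m$. The distance from any of these nodes to its $s$th nearest other node is at least $2s/m$. So each Lagrange basis polynomial has modulus at most $(7k/2)^{k-1}/(k-1)!\le10^{k-1}$ at $z_0$. Interpolating $N(z)/z$, we find

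$$|N(z_0)|\le10^{k-1}\sum_{l=1}^k|N(\omega_l)|.$$

Every zero of $P_{\bar\lambda}$ is at distance at least $1-e^{-h}\ge h/2$ from $z_0$. Hence $|P_{\bar\lambda}(\omega_l)|\le(1+42/\vartheta)^k|P_{\bar\lambda}(z_0)|$, and therefore $|T(z_0)|\le k10^{k-1}(43/\vartheta)^k\tau$. Now use (18), $k\le2^k$, and Lemma 4.1(b). □

The second lower bound applies even when little accuracy is required. A rate near $\kappa^{-1/2}$ forces $\arg Q$ very close to $-\pi$ at some low frequency. Part (c) of Lemma 4.1 then makes $Q$ almost real at many points of $\Omega$. If $Q$ has low degree, this is incompatible with part (d).

PROPOSITION 4.3. *A method with memory $k\le m/20$, rate $r$, and error $1/2$ satisfies*

$$\log\kappa\le Ck^2\log(2k/\vartheta).$$

*Proof.* We may lower $r$ so that $r=\vartheta/\sqrt\kappa$. Let $\Lambda:=\log(2k/\vartheta)$, and suppose that $\log\kappa>C_0k^2\Lambda$, where $C_0$ is a large absolute constant. The other constants below do not depend on $C_0$. Put

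$$\eta:=\kappa^{-1/(32k)}\le e^{-C_0k\Lambda/32}.\tag{19}$$

In particular, we may assume $k\eta\le1/100$.

The substitution $z=(2m-s)/(2m+s)$ maps the right half-plane onto the unit disc, and it takes $s=2im\tan(\psi/2)$ to $z=e^{-i\psi}$. Write $Q(z)=S(s)=\Pi_1(s)/\Pi_2(s)$, with coprime real polynomials of degree at most $k$. Let $\mathcal Z$ be the set of zeros of $\Pi:=\Pi_1\Pi_2$. There are at most $2k$ of them, all in the open left half-plane. Define

$$\phi(\theta):=\pi+\arg S(i\theta)\in(0,2\pi),\qquad\text{so that}\qquad|\phi'(\theta)|\le\frac{2k}{\operatorname{dist}(i\theta,\mathcal Z)}.\tag{20}$$

The numbers $\theta_l:=2m\tan(\pi l/m)$, $1\le l\le5k$, correspond to points of $\Omega$. They lie in $(0,40k]$ and are at least $2\pi$ apart.

*Step 1: $\phi$ is small on average.* By Lemma 4.1(b), $|S(i\theta_l)|<3$. The equation $|S(i\theta)|^2=9$ has at most $k$ positive roots, so $|S(i\theta)|<3$ on one of the intervals $(\theta_l,\theta_{l+1})$. There the positive harmonic function $\operatorname{Re}S^{-1/4}$ is at least $1/2$. Poisson's formula then gives $S(2)\le Ck^8$. Harnack's inequality for $\operatorname{Re}\sqrt Q$ on the disc $|z-1|<r/m$ gives $S(r/2)\ge\kappa/9$.

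The function $\log S$ is analytic on the closed right half-plane, including at infinity, and is real on the positive axis. Recovering it from its imaginary part on the boundary, which is the gain–phase formula, we obtain

$$\frac2\pi\int_0^\infty\phi(\theta)\Big(\frac\theta{\theta^2+r^2/4}-\frac\theta{\theta^2+4}\Big)d\theta=2\log\frac4r-\log\frac{S(r/2)}{S(2)}\le\log\frac{Ck^8}{\vartheta^2}.$$

The kernel is positive, and it is at least $3/(5\theta)$ on $[r,1]$. Thus, with respect to the measure $d\theta/\theta$,

$$\text{the set }\{\theta\in[r,1]:\phi(\theta)\ge1\}\text{ has measure at most }C_1\Lambda.\tag{21}$$

*Step 2: $\phi$ is very small somewhere.* The interval $[r,\kappa^{-1/4}]$ has measure at least $\frac14\log\kappa$. The points $\theta$ with $\eta<\theta/|s|<1/\eta$ for some $s\in\mathcal Z$ have measure at most $\frac18\log\kappa$. By (21), some other point $\rho$ of the interval has $\phi(\rho)<1$. Note that $\rho\le\eta$.

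For $s\in\mathcal Z$, the factor $i\rho-s$ has the form $i\rho(1+\xi)$ if $|s|<\rho$, and the form $-s(1+\xi)$ otherwise, with $|\xi|\le\eta$. Since nonreal zeros occur in conjugate pairs, $\phi(\rho)$ is within $\pi k\eta$ of a multiple of $\pi/2$. That multiple must be zero, so $\phi(\rho)\le\pi k\eta$.

*Step 3: $S$ is almost real at many of the $i\theta_l$.* Write $\rho=2m\tan(\psi/2)$ and $\theta_l^\pm:=2m\tan(\pi l/m\pm\psi/2)$, so that $|\theta_l^\pm-\theta_l|\le4\rho$. Lemma 4.1(c), with $z=e^{\mp i\psi}$ and $\omega=e^{-2\pi il/m}$, gives

$$\arg S(i\theta_l^+)<\phi(\rho),\qquad\arg S(i\theta_l^-)>-\phi(\rho).$$

At least $3k\ge2k+1$ of the points $i\theta_l$ have distance at least 1 from $\mathcal Z$. At each of them, (20) yields

$$|\arg S(i\theta_l)|\le\phi(\rho)+16k\rho\le20k\eta.\tag{22}$$

*Step 4: $S$ is not almost real at some other point.* Let $\theta_0:=1/(1000k^2)$. For large $C_0$, the interval $[\theta_0e^{-C_1\Lambda-1},\theta_0]$ lies in $[r,1]$. The points with $|\log(\theta/|s|)|<1/(5k)$ for some $s\in\mathcal Z$ have measure at most $4/5$. By (21), the interval contains a point $\theta^*$ with $\phi(\theta^*)<1$ and $\operatorname{dist}(i\theta^*,\mathcal Z)\ge\theta^*/(6k)$.

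Let $h:=\lceil2\pi/\theta^*\rceil$ and $\hat\theta:=2m\tan(\pi/(mh))$. Then $|\hat\theta-\theta^*|\le(\theta^*)^2$. The segment from $i\theta^*$ to $i\hat\theta$ stays at distance at least $\theta^*/(7k)$ from $\mathcal Z$, so (20) gives $\phi(\hat\theta)<1+14k^2\theta^*<\pi/2$. Lemma 4.1(d) gives $\phi(\hat\theta)>\pi/h$. Hence

$$|\sin\arg S(i\hat\theta)|\ge2/h\ge e^{-C\Lambda},\qquad\operatorname{dist}(i\hat\theta,\mathcal Z)\ge e^{-C\Lambda}.\tag{23}$$

*Step 5: interpolation.* The function

$$W(\theta):=\operatorname{Im}\big(\Pi_1(i\theta)\overline{\Pi_2(i\theta)}\big)=|\Pi(i\theta)|\sin\arg S(i\theta)$$

is a polynomial of degree at most $2k$. Interpolate it at $2k+1$ of the nodes satisfying (22). Each Lagrange basis polynomial has modulus at most $(40k)^{2k}$ at $\hat\theta$. By (23), $|\Pi(i\theta_l)|\le(1+40ke^{C\Lambda})^{2k}|\Pi(i\hat\theta)|$. Therefore

$$e^{-C\Lambda}\le(2k+1)(40k)^{2k}(1+40ke^{C\Lambda})^{2k}\cdot20k\eta.$$

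This implies $\eta\ge e^{-C_2k\Lambda}$, which contradicts (19) once $C_0>32C_2$. □

Combining the three propositions gives our main result. The bound (4) is the case $r=10^{-4}/\sqrt\kappa$.

PROPOSITION 4.4. *Let $0<\epsilon\le1/2$, $0<r\le10^{-4}/\sqrt\kappa$, and $\ell:=\log(1/(\sqrt\kappa\,r))$. The least memory $k^*$ of a method with rate $r$ and error $\epsilon$ satisfies*

$$c\min\Big\{m,\ 1+\frac{\log(1/\epsilon)}\ell+\sqrt{\frac{\log\kappa}{\ell+\log\log2\kappa}}\Big\}\le k^*\le C\min\Big\{m,\ 1+\frac{\log(1/\epsilon)}\ell+\sqrt{\frac{\log\kappa}\ell}\Big\}.$$

*The least memory of a method with rate $r$ and error zero is $m$ or $m+1$.*

*Proof.* Take $\delta:=4000\sqrt\kappa\,r\le.4$, so that $\ell':=\log(1/\delta)\ge\ell/11$. Proposition 3.4 with $p=m-1$ and $q=1$ gives error zero with memory $m+1$. Together with Proposition 4.2, this proves the last assertion.

Now let $q:=\lceil\sqrt{(\log\kappa)/\ell'}\rceil$ and $p:=2q+\lceil\log(1/\epsilon)/\ell'\rceil$. If $p\ge m-1$, the upper bound follows from $k^*\le m+1$. Otherwise, $\Gamma\le\delta^{-q/2}$ and $q\le\delta^{-q}$ imply (10), and $\epsilon_p\le\epsilon$. Hence $k^*\le\min\{m+1,p+2q\}$.

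For the lower bound, we may assume $k^*\le m/20$. Proposition 4.2 gives $\log(1/\epsilon)\le2k^*\ell$. If $k^*\ge\log2\kappa$, the square root term is at most $k^*$. Otherwise, Proposition 4.3 gives $\log\kappa\le C(k^*)^2(\ell+\log\log2\kappa)$. □

The two bounds agree up to a constant factor whenever $\sqrt\kappa\,r\le1/\log2\kappa$ or $\epsilon\le\kappa^{-1/2}$. Two further consequences are worth recording.

First, fix $k\ge3$ and let $m\ge20k$. For large $\kappa$, the supremum $r_k$ of the rates attainable with memory $k$ and error $1/2$ satisfies

$$c\,\kappa^{-1/2-C/k^2}\le r_k\le2k\,\kappa^{-1/2-c/k^2}.$$

The right inequality is Proposition 4.3. For the left, use Proposition 3.4 with $q=\lfloor(k+1)/4\rfloor$, $p=2q-1$, and $\delta=\frac12\kappa^{-1/(4q^2)}$.

Second, suppose that $2\le k\le m-1$ and $(4000\sqrt\kappa\,r)^k\le\kappa^{-1/2}$. With $q=1$ and $p=k-1$, our method stores $k+1$ vectors and has rate $r$ and error $(4000\sqrt\kappa\,r)^k$. No method with $k$ vectors and rate $r$ has error below $(\sqrt\kappa\,r/4000)^k$.

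## 5. Momentum terms formed from recent gradients.

We now turn to the methods mentioned in [16, section 5], whose direction is a fixed linear combination of the $K$ latest gradients. These are the methods (3) with $D(z)=1-z$ and $\deg N\le K$. They make much poorer use of their memory, whatever the weights.

PROPOSITION 5.1. *If such a method has $K\le m-1$, rate $r$, and error $\epsilon\le1/2$, then*

$$\epsilon\ge\frac{\kappa r}{450}\Big(1-\frac Km\Big)^2.$$

*Proof.* Since $\operatorname{Re}\sqrt Q>0$ for $|z-1|<r/m$, the Schwarz lemma gives $|Q'(1)/Q(1)|\le4m/r$. Here $Q'(1)/Q(1)=(1/\mu-1/L)/N(1)$, so $\bar\lambda|N(1)|\ge\kappa r/(16m)$. By Lemma 4.1(b),

$$\bar\lambda\Big|\frac{N(\omega)}{1-\omega}\Big|=\Big|\frac{T(\omega)}{1-T(\omega)}\Big|\le2\epsilon,\qquad\omega\in\Omega.$$

Let $d:=m-K$, $h:=\lfloor d/2\rfloor+1$, and $h':=\lceil d/2\rceil+1$. Define

$$X(z):=\sum_{l=0}^{h-1}z^l,\qquad Y(z):=\sum_{l=0}^{h'-1}\Big(l-\frac{h'-1}2\Big)z^l.$$

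Then $Y(1)=0$. Both $Y'(1)$ and the sum of the squared coefficients of $Y$ equal $y:=h'(h'^2-1)/12$.

The polynomial $NXY/(1-z)$ involves only the powers $z,\ldots,z^{m-1}$, so its values at the $m$th roots of unity sum to zero. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\bar\lambda|N(1)|\,hy\le2\epsilon\sum_{\omega\in\Omega}|X(\omega)Y(\omega)|\le2\epsilon m\sqrt{hy}.$$

Since $\sqrt{hy}\ge d^2/14$, the result follows. □

Thus, at a rate of order $\kappa^{-1/2}$, these methods need $K\ge(1-C\sqrt\epsilon\,\kappa^{-1/4})m$. This agrees with the preference for a recursively defined momentum term reported in [16].

## 6. Implementation issues and open questions.

The method of section 2 can be run without expanding $D$ and $N$. For $p\le m-2$, the function (7) is a polynomial $\sum_{l=0}^pF_lX^l$ in $X=(1-\zeta)/(1-\zeta z)$. One step is then

$$\begin{aligned}
&d^0_j:=g_j-\mu x_j,\qquad d^l_j:=\zeta d^l_{j-1}+(1-\zeta)d^{l-1}_j\quad(1\le l\le p),\qquad d_j:=\textstyle\sum_lF_ld^l_j,\\
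&u^l_j:=(u^l_{j-1}+w_ld_j)/(1+a_l)\quad(0\le l<q),\qquad u_j:=\textstyle\sum_lu^l_j,\\
&v^l_j:=(v^l_{j-1}+w_lu_j)/(1+a_l)\quad(0\le l<q),\qquad x_{j+1}:=-\big(u_j+\textstyle\sum_lv^l_j\big)/L.
\end{aligned}$$

For $p=m-1$, $d_j$ is instead the mean of the last $m$ vectors $d^0$. Each step evaluates one component gradient.

The constant in (5) is polynomially bounded if the starting point is taken as the origin and all stored vectors start at zero. In the proof of Proposition 3.4, we then have $e_j=\sum_{l>j}G_l(\bar g_{j-l}-\mu\bar x_{j-l})$, where the $G_l$ are the Taylor coefficients of $G$. Cauchy's estimate gives $|LG_l|\le C\kappa(1+3a/4)^{-l}$. By (12) and (17), $M$ is at most $\|x_0-x^*\|+\sigma/\mu$ times a fixed polynomial in $m$, $\kappa$, and $1/\delta$. For fixed $\delta$, the transient therefore falls below $\epsilon(\|x_0-x^*\|+\sigma/\mu)$ within $O(\sqrt\kappa\log(m\kappa/\epsilon))$ passes.

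Averaging the iterates over a pass does not avoid Proposition 4.2. In the example of Lemma 4.1(b), the average is still at distance $\chi|T(\omega)|/\sqrt{\mu L}$ from $x^*$, and $\chi\ge1/3$.

Our numerical constants were chosen to keep the proofs short, and we have not tested the method in computation. Two questions remain open. One is whether the factor $\sqrt{\log\log2\kappa}$ separating the two sides of (4) can be removed. The other is whether the upper bound persists when only $f$, rather than each $f_j$, is strongly convex.

## REFERENCES

[1] D. Altshuller, *Frequency Domain Criteria for Absolute Stability*, Springer, London, 2013.

[2] G. Bianchin and B. Van Scoy, *The internal model principle of time-varying optimization*, arXiv:2407.08037, 2024.

[3] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[4] D. Blatt, A. O. Hero, and H. Gauchman, *A convergent incremental gradient method with a constant step size*, SIAM J. Optim., 18 (2007), pp. 29–51.

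[5] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[6] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, *On the convergence rate of incremental aggregated gradient algorithms*, SIAM J. Optim., 27 (2017), pp. 1035–1048.

[7] E. Hille, *Analytic Function Theory*, Vol. II, Ginn, Boston, 1962. (General reference for the function theory used in sections 3–5.)

[8] T. Kaluza, *Über die Koeffizienten reziproker Potenzreihen*, Math. Z., 28 (1928), pp. 161–170.

[9] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[10] J. Lucas, S. Sun, R. Zemel, and R. Grosse, *Aggregated momentum: Stability through passive damping*, arXiv:1804.00325, 2018.

[11] Z.-Q. Luo, *On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks*, Neural Comput., 3 (1991), pp. 226–245.

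[12] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro, *Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate*, SIAM J. Optim., 28 (2018), pp. 1420–1447.

[13] J. Qiu, B. Ma, and A. Milzarek, *Random reshuffling with momentum: Complexity bounds and last-iterate convergence*, arXiv:2404.18452, revised 2026.

[14] L. Shaw and P. A. Whalley, *Randomised splitting methods and stochastic gradient descent*, arXiv:2504.04274, 2025.

[15] M. V. Solodov, *Incremental gradient algorithms with stepsizes bounded away from zero*, Comput. Optim. Appl., 11 (1998), pp. 23–35.

[16] P. Tseng, *An incremental gradient(-projection) method with momentum term and adaptive stepsize rule*, SIAM J. Optim., 8 (1998), pp. 506–531.

[17] V. Ugrinovskii, I. R. Petersen, and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, Automatica, 155 (2023), 111129.

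[18] B. Van Scoy and G. Bianchin, *Temporal variabilities limit convergence rates in gradient-based online optimization*, arXiv:2510.12512, 2025.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[20] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
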